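\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}

\title{On the near-optimality of a repeated Barzilai--Borwein ratio test for strongly convex quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Barzilai--Borwein (BB) methods compare a long and a short stepsize and fall back on a short one when the two disagree. We repeat this test along a sequence of ever shorter stepsizes until the ratio of two neighbors reaches a threshold $\tau$. For strongly convex quadratics with condition number $\kappa$, in exact arithmetic, this yields a monotone gradient method that uses no past iterates and no prior spectral information. Every $\tau\in(0,1)$ lowers the exponent of $\kappa$ in the iteration bound below one. For $\tau\ge0.9975$ the method is nearly optimal on each individual problem. Up to a factor and a delay that depend only on $\kappa$ and $\tau$, it is as good as any stepsizes chosen in hindsight, when these carry independent relative errors of standard deviation $\tan(20\sqrt{1-\tau})$ and are judged in mean square. If the threshold tends to one at a prescribed rate, the method needs $O(\sqrt\kappa\,(\ln(1/\varepsilon)+\ln^6 2\kappa))$ iterations. It then also has, for every compact $S\subset(0,\infty)$, exactly the worst-case asymptotic convergence factor of the conjugate gradient method on Hessians with spectrum in $S$. No bound depends on the dimension. The fixed-threshold results also hold for a retarded version that uses only gradients and a bound on $\ln\kappa$, for which we further obtain a local rate at nondegenerate minimizers of $C^2$ functions.
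\end{abstract}

\section{Introduction}\label{intro}

A gradient method minimizes a smooth function $f:\mathbb{R}^n\to\mathbb{R}$ by the iteration
\begin{equation}\label{iter}
x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),
\end{equation}
so that its only freedom is the stepsize $\alpha_k>0$. Stepsizes are usually designed for the model problem
\begin{equation}\label{quad}
f(x)=\tfrac12x^TAx-b^Tx,
\end{equation}
where $A$ is symmetric positive definite. We write $\Sigma$ for the set of eigenvalues of $A$, $\lambda_1$ and $\lambda_n$ for the smallest and the largest of them, $\kappa=\lambda_n/\lambda_1$ and $\ell=\ln(2\kappa)$.

With exact line searches, \eqref{iter} is the steepest descent (SD) method, which zigzags and has the worst-case factor $(\kappa-1)/(\kappa+1)$ \cite{akaike}. The two stepsizes of Barzilai and Borwein \cite{bb} are far more effective in practice. For \eqref{quad} they are the cases $\Psi(A)=I$ and $\Psi(A)=A$, denoted by $\alpha_k^{BB1}$ and $\alpha_k^{BB2}$, of the family
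\begin{equation}\label{family}
\alpha_k(\Psi(A))=\frac{g_{k-1}^T\Psi(A)g_{k-1}}{g_{k-1}^T\Psi(A)Ag_{k-1}}.
\end{equation}
Friedlander et al.\ \cite{fmmr} allowed arbitrary powers of $A$ and longer retards. Zhou, Gao and Dai \cite{zgd} proposed to take the long stepsize when
\begin{equation}\label{abb}
\alpha_k^{BB2}/\alpha_k^{BB1}\ge\tau
\end{equation}
and the short one otherwise. This ratio test, which measures how close $g_{k-1}$ is to an eigenvector, drives several of the best gradient methods \cite{fzz,hdlz,hdl}. Approximate eigenvectors are also exploited in \cite{ckrs}.

Huang, Dai, Liu and Zhang \cite{hdlz} observed that BB iterates are often held back by the components of the large eigenvalues. Building on Yuan \cite{yuan}, they derived for the family \eqref{family} a short monotone stepsize with two-dimensional finite termination. Their method ANGM chooses among short stepsizes, including this one, when \eqref{abb} fails, and is much faster than the BB method in their experiments. Stepsizes with three-dimensional termination are now also known \cite{xlsy}.

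Such methods are often said to be competitive with the conjugate gradient (CG) method \cite{fletcher05,hdlz}, but the theory gives little support to this. The BB method converges $R$-linearly \cite{dailiao}, and its worst-case asymptotic factor is that of the SD method \cite{yangyuan}. Superlinear convergence results such as \cite{gu} concern the asymptotic regime of a fixed matrix. The CG method, in contrast, adapts to the shape of the spectrum in every dimension. Let $\cP_m$ be the set of complex polynomials $q$ of degree at most $m$ with $q(0)=1$, and for a compact set $E\subset\mathbb{C}\setminus\{0\}$ define $\gamma(E)\in[0,\infty]$ by
\begin{equation}\label{gamma}
e^{-\gamma(E)}=\inf_{m\ge1}\ \inf_{q\in\cP_m}\ \max_{z\in E}|q(z)|^{1/m}.
\end{equation}
On matrices with spectrum in a compact set $S\subset(0,\infty)$, the worst-case asymptotic factor of the CG method is $e^{-\gamma(S)}$, and no Krylov subspace method does better \cite{dtt,greenbaum}. The CG method achieves this without knowing $S$.

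Gradient methods with comparable guarantees rely on a model of the spectrum. For an interval there are the Chebyshev stepsizes \cite{young,gonzaga}, and the methods of Pronzato and Zhigljavsky \cite{pz} estimate the two endpoints during the run. For a given set $S$ one can use its Leja points \cite{reichel}, and Calvetti and Reichel \cite{cr} combine Leja points with computed eigenvalue estimates. Kelner et al.\ \cite{bsls} construct schedules for a prescribed number of spectral bands.

In this paper we show that the ratio test can replace such a model. The methods of \cite{zgd,fzz,hdlz} apply \eqref{abb} once and accept the short stepsize untested. We instead pass from $\Psi(A)=A^t$ to $\Psi(A)=A^{t+1}$ and test again until the test succeeds, which takes $O(\ell/(1-\tau))$ rounds at most. Applied to the current gradient, this gives the \emph{ladder gradient method} (LGM). It decreases both $f$ and $\|g\|$ at each step. For \eqref{quad} we prove the following, with $\delta=\sqrt{1-\tau}$.

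For every fixed $\tau\in(0,1)$, LGM reduces the gradient norm by a factor $\varepsilon$ in $O(\kappa^{1-\tau/24}(\ln(1/\varepsilon)+\ell^3))$ iterations (Theorem~\ref{thany}). Our main result, Theorem~\ref{thmain}, concerns $\delta\le1/20$. It states that for every $A$, every starting point and every $m$,
\begin{equation}\label{headline}
\|g_{m+D}\|^2\le C^2\ \mathbb{E}\,\Big\|\prod_{j=1}^m(I-\beta_jA)g_0\Big\|^2,
\qquad D=O(\ell/\delta),\quad \ln C=O(\ell^3/\delta^3).
\end{equation}
Here the $\beta_j$ are any independent random stepsizes with relative standard deviation at least $\tan(20\delta)$. Their means may be chosen with full knowledge of $A$ and $g_0$. Without the perturbation, such stepsizes include the inverse Ritz values, which reproduce the $m$-th CG iterate. Finally, if the threshold tends to one at a prescribed rate, LGM has exactly the worst-case asymptotic factor $e^{-\gamma(S)}$ for all compact sets $S$ at once (Theorem~\ref{thfree}). Thus neither momentum, nor nonmonotonicity, nor a model of the spectrum is needed to attain the convergence factor of the CG method. We are not aware of an earlier stepsize rule of BB type with either of the last two properties.

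The results assume exact arithmetic, and the constant $C$ is large. They do not cover the methods of \cite{zgd,fzz,hdlz} themselves, and we report no numerical experiments.

Section~\ref{secstep} derives the new stepsize. Section~\ref{secanalysis} analyzes all gradient methods whose stepsizes pass a test of the above kind. Section~\ref{secmethods} treats LGM and a retarded variant, which also applies locally to nonquadratic functions. Section~\ref{secconc} lists some open questions. Constants in $O(\cdot)$ are absolute unless we say otherwise.

\section{Derivation of the ladder stepsize}\label{secstep}

Until Section~\ref{secgeneral}, $f$ is the quadratic \eqref{quad}. Let $P_\lambda$ be the orthogonal projector onto the eigenspace of $\lambda\in\Sigma$. Then
\begin{equation}\label{comp}
P_\lambda g_{k+1}=(1-\alpha_k\lambda)P_\lambda g_k.
\end{equation}

\subsection{Motivation}

We recall the familiar reason why no fixed choice of $\Psi$ improves the worst case. Take $A=\mathrm{diag}\{1,\kappa\}$. As the gradient turns from one coordinate axis to the other, \eqref{family} moves continuously from $1$ to $1/\kappa$, and somewhere it equals $2/(1+\kappa)$. This stepsize multiplies the two components by $\pm(\kappa-1)/(\kappa+1)$, so it reproduces itself forever. Its defect is that it does not reduce either component substantially.

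The ratio test detects this defect. For $g\ne0$ and $t=0,1,\ldots$, put
\begin{equation}\label{moments}
m_t(g)=g^TA^tg,\qquad a_t(g)=m_t(g)/m_{t+1}(g).
\end{equation}
Thus $\alpha_k^{BB1}=a_0(g_{k-1})$ and $\alpha_k^{BB2}=a_1(g_{k-1})$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{order}
1/\lambda_1\ge a_0\ge a_1\ge a_2\ge\cdots\ge1/\lambda_n.
\end{equation}
Since $a_{t+1}m_{t+2}=m_{t+1}$, we have
\begin{equation}\label{residual}
\|(I-a_{t+1}A)A^{t/2}g\|^2=m_t-a_{t+1}m_{t+1}=\Big(1-\frac{a_{t+1}}{a_t}\Big)\|A^{t/2}g\|^2.
\end{equation}
Hence $a_{t+1}\ge\tau a_t$ guarantees that the stepsize $a_{t+1}$ reduces a part of $g$ by a factor independent of $\kappa$. A failed test guarantees nothing of this kind, which suggests trying the next value of $t$.

\subsection{A new stepsize}

Fix $\tau\in(0,1)$ and define the \emph{ladder stepsize}
\begin{equation}\label{ladder}
\alpha^L(g)=a_{t(g)+1}(g),\qquad t(g)=\min\{t\ge0:\ a_{t+1}(g)\ge\tau a_t(g)\}.
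\end{equation}

\begin{lemma}[Ladder property]\label{lemladder}
Let $\delta=\sqrt{1-\tau}$ and $M=\lfloor\ln\kappa/\ln(1/\tau)\rfloor\le\delta^{-2}\ln\kappa$. For every $g\ne0$, the index $t=t(g)$ satisfies $t\le M$, and
\[
\|(I-\alpha^L(g)A)A^{t/2}g\|\le\delta\|A^{t/2}g\|.
\]
\end{lemma}
\begin{proof}
By \eqref{order}, the product of the ratios $a_{t+1}/a_t$ over $0\le t\le M$ is at least $1/\kappa$. So one of them is at least $\kappa^{-1/(M+1)}>\tau$. The inequality follows from \eqref{residual}.
\end{proof}

The analysis uses only this property, so we give it a name. Let $\cI=[1/(2\lambda_n),2/\lambda_1]$.

\begin{definition}\label{defcert}
Let $0<\delta<1$, and let $M,r\ge0$ be integers. A run of \eqref{iter} with stepsizes $\alpha_0,\ldots,\alpha_{N-1}\in\cI$ is \emph{$(\delta,M,r)$-certified} if for each $k$ with $r\le k<N$ there are integers $t\in[0,M]$ and $j=j(k)\in[k-r,k]$ such that
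\begin{equation}\label{cert}
\|(I-\alpha_kA)A^{t/2}g_j\|\le\delta\|A^{t/2}g_j\|.
\end{equation}
\end{definition}

\section{Analysis of certified stepsizes}\label{secanalysis}

A certified step reduces some component that is not negligible, but it may amplify many others. We therefore measure progress by a weighted geometric mean of selected components. At each time we select one eigenvalue for every range of stepsizes that will be used again later. This set shrinks during the run. If the weights of the remaining eigenvalues can only grow, then the total cost of changing the mean is bounded independently of the length of the run.

\subsection{A basic estimate}

\begin{definition}\label{defweights}
A \emph{weight system with tolerance $\sigma\in(0,1)$} assigns to each nonempty $\Lambda\subseteq\Sigma$ a probability vector $(w^\Lambda_\lambda)_{\lambda\in\Lambda}$ and a number $\gamma_\Lambda\ge0$ such that
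\begin{itemize}
\item[(W1)] if $\Lambda'\subseteq\Lambda$, then $\gamma_{\Lambda'}\ge\gamma_\Lambda$ and $w^{\Lambda'}_\lambda\ge w^\Lambda_\lambda$ for all $\lambda\in\Lambda'$;
\item[(W2)] if $|1-\alpha\mu|\le\sigma$ for some $\mu\in\Lambda$, then $\sum_{\lambda\in\Lambda}w^\Lambda_\lambda\ln|1-\alpha\lambda|\le-\gamma_\Lambda$.
\end{itemize}
\end{definition}

For $\delta<\sigma<1$ we use the constants
\begin{equation}\label{constants}
\begin{gathered}
h=\frac{\sigma-\delta}2,\qquad B=\Big\lceil\frac{3\ln(4\kappa)}h\Big\rceil,\qquad K=\frac{\kappa^M}h,\\
D=(B+1)(r+1),\qquad C=(2\kappa)^D(BK)^{B/2}.
\end{gathered}
\end{equation}

\begin{lemma}[Basic estimate]\label{lembasic}
Consider a $(\delta,M,r)$-certified run of length $N\ge D$ and a weight system with tolerance $\sigma>\delta$. For every function $Q:\Sigma\to(0,\infty)$ there is a nonempty $\Lambda\subseteq\Sigma$ such that
\begin{equation}\label{basic}
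\|g_N\|\le C\exp\Big(-(N-D)\gamma_\Lambda-\sum_{\lambda\in\Lambda}w^\Lambda_\lambda\ln Q(\lambda)\Big)\|Q(A)g_0\|.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $g_N\ne0$, so that all earlier gradients are nonzero. Define probability vectors on $\Sigma$ by
\[
\nu_j(\lambda)=\frac{\|P_\lambda g_j\|^2}{\|g_j\|^2},\qquad
\nu_*(\lambda)=\frac{Q(\lambda)^2\|P_\lambda g_0\|^2}{\|Q(A)g_0\|^2}.
\]
For $r\le k<N$ let $W_k=\{\lambda\in\Sigma:|1-\alpha_k\lambda|\le\delta+h\}$. By \eqref{cert}, the eigenvalues outside $W_k$ carry at most the fraction $\delta^2/(\delta+h)^2\le1-h$ of $\|A^{t/2}g_{j(k)}\|^2$. As $t\le M$, it follows that
\begin{equation}\label{share}
\nu_{j(k)}(W_k)\ge1/K.
\end{equation}

\emph{Step 1: selecting eigenvalues.} Since $\ln(1+h/2)\ge h/3$, we can partition $\cI$ into $B$ intervals, each with endpoint ratio at most $1+h/2$. For each interval containing some $\alpha_k$ with $k\ge r$, choose such a $k$ with $j(k)$ maximal. Number these intervals $1,\ldots,s$, where $1\le s\le B$, so that the chosen indices $k_i$ and the times $j_i=j(k_i)$ satisfy
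\[
j_0:=0\le j_1\le\cdots\le j_s<N.
\]
For each $i$ there is $\mu_i\in W_{k_i}$ with $\nu_{j_i}(\mu_i)>0$ and
\begin{equation}\label{witness}
\nu_*(\mu_i)+\sum_{1\le l<i}\nu_{j_l}(\mu_i)\le BK\,\nu_{j_i}(\mu_i).
\end{equation}
Indeed, when summed over the points of $W_{k_i}$ at which $\nu_{j_i}>0$, the left side gives at most $B$, and the right side gives at least $B$ by \eqref{share}. If $\alpha_k$ lies in the $i$-th interval, then $\alpha_{k_i}\mu_i\le2$ yields
\begin{equation}\label{near}
|1-\alpha_k\mu_i|\le\delta+h+|\alpha_k/\alpha_{k_i}-1|\,\alpha_{k_i}\mu_i\le\delta+2h=\sigma.
\end{equation}
Put $\Lambda_l=\{\mu_l,\ldots,\mu_s\}$, $w^l=w^{\Lambda_l}$ and $\Lambda=\Lambda_1$.

For $\lambda\in\Lambda_l$, the component $P_\lambda g_k$ is nonzero for all $k\le j_l$. So \eqref{comp} gives
\[
\ln\frac{\|g_{j_l}\|}{\|g_{j_{l-1}}\|}=\sum_{j_{l-1}\le k<j_l}\ln|1-\alpha_k\lambda|+\frac12\ln\frac{\nu_{j_{l-1}}(\lambda)}{\nu_{j_l}(\lambda)},
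\]
with all terms finite. Averaging with $w^l$ and summing over $l$, we obtain $\ln(\|g_N\|/\|g_0\|)=R_1+R_2$, where
\begin{align*}
R_1&=\sum_{l=1}^s\ \sum_{j_{l-1}\le k<j_l}\ \sum_{\lambda\in\Lambda_l}w^l_\lambda\ln|1-\alpha_k\lambda|+\sum_{j_s\le k<N}\ln\frac{\|g_{k+1}\|}{\|g_k\|},\\
R_2&=\frac12\sum_{l=1}^s\sum_{\lambda\in\Lambda_l}w^l_\lambda\ln\frac{\nu_{j_{l-1}}(\lambda)}{\nu_{j_l}(\lambda)}.
\end{align*}

\emph{Step 2: bounding $R_1$.} Call $k$ exceptional if $k<r$, or if $k\ge r$, $\alpha_k$ lies in the $i$-th interval and $k\ge j_i$. In the second case $j_i\le k\le j(k)+r\le j_i+r$. Hence there are at most $r+B(r+1)\le D$ exceptional indices, and they include all $k\ge j_s$. Each contributes at most $\ln(2\kappa)$ to $R_1$, since $\alpha_k\in\cI$.

If $k\in[j_{l-1},j_l)$ is not exceptional and $\alpha_k$ lies in the $i$-th interval, then $j_i>k\ge j_{l-1}$. Thus $i\ge l$ and $\mu_i\in\Lambda_l$. By \eqref{near}, (W2) and (W1), this index contributes at most $-\gamma_{\Lambda_l}\le-\gamma_\Lambda$. Therefore
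\[
R_1\le D\ln(2\kappa)-(N-D)\gamma_\Lambda.
\]

\emph{Step 3: bounding $R_2$.} Fix $\lambda\in\Lambda$, and let $i$ be the largest index with $\mu_i=\lambda$. Then $\lambda\in\Lambda_l$ exactly when $l\le i$. With $w^0_\lambda=0$, summation by parts gives
\begin{equation}\label{abel}
\sum_{l=1}^iw^l_\lambda\ln\frac{\nu_{j_{l-1}}(\lambda)}{\nu_{j_l}(\lambda)}
=\sum_{l=1}^i(w^l_\lambda-w^{l-1}_\lambda)\ln\frac{\nu_{j_{l-1}}(\lambda)}{\nu_{j_i}(\lambda)}.
\end{equation}
By (W1), the coefficients on the right are nonnegative, and their sum is at most one. By \eqref{witness}, the quotient on the right is at most $BK$ for $l\ge2$. For $l=1$ it is at most
\[
BK\,\frac{\nu_0(\lambda)}{\nu_*(\lambda)}=BK\,\frac{\|Q(A)g_0\|^2}{Q(\lambda)^2\|g_0\|^2}.
\]
Summing \eqref{abel} over the at most $B$ elements of $\Lambda$, we get
\[
R_2\le\frac B2\ln(BK)+\ln\frac{\|Q(A)g_0\|}{\|g_0\|}-\sum_{\lambda\in\Lambda}w^\Lambda_\lambda\ln Q(\lambda).
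\]
The bounds on $R_1$ and $R_2$ add up to \eqref{basic}.
\end{proof}

\subsection{Two weight systems}

The first system is elementary and allows any tolerance.

\begin{lemma}[Power weights]\label{lempower}
For $0<p<1/6$ there is a weight system with tolerance $1-6p$ and $\gamma_\Lambda=2p\,\kappa^{p-1}$ for all $\Lambda$.
\end{lemma}
\begin{proof}
By scaling, let $\lambda_1=1$. For $\Lambda=\{\mu_1<\cdots<\mu_s\}$ and $\mu_0=0$, put
\[
y_i=\frac{\mu_i^p-\mu_{i-1}^p}{\mu_i},\qquad
Z=\sum_{i=1}^sy_i=\int_0^{\mu_s}\frac{p\,u^{p-1}\,du}{\min\{\mu\in\Lambda:\mu\ge u\}},\qquad w^\Lambda_{\mu_i}=\frac{y_i}Z.
\]
Deleting points of $\Lambda$ cannot decrease a remaining $y_i$ or increase $Z$, which proves (W1). The denominator in the integral is at least $\max\{1,u\}$, so $Z\le1/(1-p)\le3/2$.

Let $|1-\alpha\mu_j|\le1-6p$. For $i\le j$, convexity gives $|1-\alpha\mu_i|\le1-6p\mu_i/\mu_j$, and hence
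\[
\sum_{i\le j}y_i\ln|1-\alpha\mu_i|\le-6p\,\mu_j^{p-1}.
\]
For $i>j$ we have $|1-\alpha\mu_i|\le e\mu_i/\mu_j$. As $u^{-1}\ln(eu/\mu_j)$ decreases for $u\ge\mu_j$,
\[
\sum_{i>j}y_i\ln|1-\alpha\mu_i|\le\int_{\mu_j}^\infty p\,u^{p-2}\ln\frac{eu}{\mu_j}\,du
=p\,\mu_j^{p-1}\frac{2-p}{(1-p)^2}\le3p\,\mu_j^{p-1}.
\]
The total is at most $-3p\,\kappa^{p-1}$. Division by $Z$ gives (W2).
\end{proof}

The second system comes from potential theory. Call a compact set $E\subset\mathbb{C}\setminus\{0\}$ \emph{admissible} if its complement is connected and it has finitely many components, none of which is a point. Let $G_E$ be the Green function of the complement with pole at infinity, extended continuously by zero on $E$. Let $\omega_E$ be the harmonic measure at $0$, that is, the distribution of the point where planar Brownian motion started at $0$ first hits $E$. For admissible sets the following facts are classical \cite{ransford,dtt}.
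\begin{itemize}
\item[(P1)] $\gamma(E)=G_E(0)$.
\item[(P2)] The function $U_E(\beta)=\int\ln|1-\beta z|\,d\omega_E(z)$ satisfies $U_E(\beta)\ge-\gamma(E)$ for all $\beta\in\mathbb{C}$, with equality if $1/\beta\in E$.
\item[(P3)] If $E'\subseteq E$, then $\omega_{E'}(X)\ge\omega_E(X)$ for all Borel sets $X\subseteq E'$.
\end{itemize}
Here (P2) is Frostman's theorem for $E^{-1}=\{1/z:z\in E\}$. Inversion maps $\omega_E$ to the equilibrium measure of $E^{-1}$, so $U_E=G_{E^{-1}}-G_{E^{-1}}(0)$, and $G_{E^{-1}}(0)=G_E(0)$ by the symmetry of Green functions. Note also that $E'\subseteq E$ implies $\gamma(E')\ge\gamma(E)$ by \eqref{gamma}.

A finite set has no harmonic measure, so we replace each eigenvalue by a short circular arc. For $S\subset(0,\infty)$ and $0<\eta\le1$, let
\[
S^\eta=\{\lambda e^{\ii\phi}:\ \lambda\in S,\ |\phi|\le\eta\}.
\]
The next inequality lets us return from the arcs to the real axis with no loss per step. This matters because $\gamma$ may be as small as $\kappa^{-1/2}$ or smaller.

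\begin{lemma}[Arc inequality]\label{lemarc}
Let $0<\eta\le1$, and let $\langle\cdot\rangle$ denote the mean over $\theta\in(-\eta,\eta)$ with density $1/(\pi\sqrt{\eta^2-\theta^2})$. For real $x,\phi,d$ with $|\phi|\le\eta$ and $|d|\le\eta/16$,
\begin{equation}\label{arc}
\ln|1-e^{x+d}|+\big\langle\ln|1-e^{x-d+\ii(\phi-\theta)}|\big\rangle\le2\big\langle\ln|1-e^{x+\ii(\phi-\theta)}|\big\rangle.
\end{equation}
\end{lemma}
\begin{proof}
Put $u=(\phi-\theta)/2$ and
\[
V=\sin^2u,\qquad X=\sinh^2\frac x2,\qquad Y=\sinh^2\frac d2,\qquad X_\pm=\sinh^2\frac{x\pm d}2.
\]
We have $|1-e^{y+2\ii u}|^2=4e^y(\sinh^2(y/2)+V)$ for real $y$, and $X_+X_-=(X-Y)^2$. So \eqref{arc} is equivalent to
\begin{equation}\label{arc2}
\big\langle\ln\big((X-Y)^2+X_+V\big)\big\rangle\le\big\langle2\ln(X+V)\big\rangle.
\end{equation}
The addition formula and $\cosh(x/2)\le1+\sqrt X$ give $\sqrt{X_+}\le e^{|d|/2}\sqrt X+\sqrt Y$. By the Cauchy--Schwarz inequality,
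\[
X_+\le\big(\tfrac12e^{|d|}+\tfrac13\big)(2X+3Y)\le2X+3Y.
\]
If $X\ge2Y$, then \eqref{arc2} holds for each $\theta$ separately, because
\[
(X+V)^2-(X-Y)^2-X_+V\ge V^2-3YV+3Y^2\ge0.
\]

Now let $X<2Y$. Then $(X-Y)^2+X_+V\le Y^2+7YV$. Moreover, $Y\le\eta^2/1000$ and $\langle V\rangle\le\langle u^2\rangle=(\phi^2+\eta^2/2)/4\le3\eta^2/8$. By Jensen's inequality, the left side of \eqref{arc2} is at most $\ln(0.0027\,\eta^4)$. For the right side we use the classical identity $\langle\ln|\phi-\theta|\rangle=\ln(\eta/2)$ and the bound $\ln|\sin u|\ge\ln|u|-u^2/5$ for $|u|\le1$. They show that the right side is at least
\[
\langle2\ln V\rangle\ge4\ln(\eta/4)-0.3\,\eta^2\ge\ln(0.0028\,\eta^4).\qedhere
\]
\end{proof}

\begin{lemma}[Harmonic weights]\label{lemharm}
For $0<\eta\le1$, the numbers $w^\Lambda_\lambda=\omega_{\Lambda^\eta}(\{\lambda\}^\eta)$ and $\gamma_\Lambda=\gamma(\Lambda^\eta)$ form a weight system with tolerance $\eta/17$.
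\end{lemma}
\begin{proof}
The set $E=\Lambda^\eta$ is a finite union of disjoint arcs and is admissible. Property (W1) follows from (P3) and \eqref{gamma}. Suppose that $|1-\alpha\mu|\le\eta/17$ with $\mu\in\Lambda$. Then $\alpha\mu=e^d$ with $|d|\le\eta/16$. For $z=\lambda e^{\ii\phi}\in E$, apply \eqref{arc} with $e^x=\lambda/\mu$, and integrate with respect to $\omega_E$. This gives
\[
\sum_{\lambda\in\Lambda}w^\Lambda_\lambda\ln|1-\alpha\lambda|\le2\big\langle U_E(e^{-\ii\theta}/\mu)\big\rangle-\big\langle U_E(e^{-d-\ii\theta}/\mu)\big\rangle.
\]
By (P2), the first mean equals $-\gamma(E)$ and the second is at least $-\gamma(E)$. This proves (W2).
\end{proof}

\begin{theorem}[Comparison with polynomials]\label{thcomp}
Let $17\delta<\eta\le1$, and define $C$ and $D$ by \eqref{constants} with $\sigma=\eta/17$. Every $(\delta,M,r)$-certified run of length $N\ge D$ satisfies
\begin{equation}\label{poly}
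\|g_N\|^2\le C^2\sum_{\lambda\in\Sigma}\ \max_{|\phi|\le\eta}|q(\lambda e^{\ii\phi})|^2\,\|P_\lambda g_0\|^2\qquad\text{for all }q\in\cP_{N-D},
\end{equation}
and
\begin{equation}\label{rate}
\|g_N\|\le Ce^{-(N-D)\gamma(\Sigma^\eta)}\|g_0\|.
\end{equation}
\end{theorem}
\begin{proof}
Use Lemma~\ref{lembasic} with the weights of Lemma~\ref{lemharm}. The choice $Q\equiv1$ gives \eqref{rate}, since $\gamma_\Lambda\ge\gamma(\Sigma^\eta)$. For \eqref{poly}, take $Q(\lambda)=\max_{|\phi|\le\eta}|q(\lambda e^{\ii\phi})|>0$, and write $q(z)=\prod_{j=1}^{N-D}(1-\beta_jz)$ with $\beta_j\in\mathbb{C}$. For every $\Lambda$, (P2) gives
\[
\sum_{\lambda\in\Lambda}w^\Lambda_\lambda\ln Q(\lambda)\ge\int\ln|q|\,d\omega_{\Lambda^\eta}=\sum_jU_{\Lambda^\eta}(\beta_j)\ge-(N-D)\gamma_\Lambda.
\]
So the exponential factor in \eqref{basic} is at most one.
\end{proof}

\subsection{The effect of the arcs}

We now compare $\gamma(\Sigma^\eta)$ with quantities defined on the real axis. For $0<\xi\le1/2$ let
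\begin{equation}\label{nbhd}
T_\xi=\bigcup_{\lambda\in\Sigma}[\lambda e^{-\xi},\lambda e^{\xi}].
\end{equation}

\begin{lemma}[Size of the exponent]\label{lemsize}
For $0<\eta\le1$ and $0<\xi\le1/2$,
\[
\text{\rm(i)}\quad\gamma(\Sigma^\eta)\ge\frac1{11}\kappa^{-1/2-\eta/4},\qquad\qquad
\text{\rm(ii)}\quad\gamma(\Sigma^\eta)\ge\Big(1-\frac{30\,\eta\,\ell}{\xi}\Big)\gamma(T_\xi).
\]
\end{lemma}
\begin{proof}
By scaling, let $\lambda_1=1$.

(i) Let $G$ be the Green function of the admissible set $[1,\kappa]^\eta\supseteq\Sigma^\eta$. Since $G(z)\ge\ln(|z|/\kappa)$, we have $G(-e\kappa)\ge1$. The function $G$ is positive and harmonic in the sector $|\arg(-z)|<\pi-\eta$. The map $z\mapsto(-z)^\chi$, with $\chi=\pi/(2\pi-2\eta)\le1/2+\eta/4$, takes this sector onto the right half-plane. Harnack's inequality there gives $G(-1/2)\ge(2e\kappa)^{-\chi}$, and Harnack's inequality in the unit disk gives $G(0)\ge G(-1/2)/3$. Finally, $3(2e)^{3/4}<11$.

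(ii) We may assume $\eta<\xi$. Write $T=T_\xi$, $G=G_T$ and $E=T\cup\Sigma^\eta$. Both sets are admissible. The function $G-G_E$ is bounded and harmonic outside $E$, so
\begin{equation}\label{diff}
\gamma(T)-\gamma(\Sigma^\eta)\le\gamma(T)-\gamma(E)=\int G\,d\omega_E.
\end{equation}
Now $G(z)-G(0)$ is the mean of $\ln|1-z/y|$ over $y\in T$ for the equilibrium measure of $T$. Hence $F(R)=G(-R)$ is positive, increasing and concave for $R\ge0$, and $G\le F(R)$ in the disk $|z|\le R$. In particular, $F(cR)\le cF(R)$ for $c\ge1$.

Let $\lambda\in\Sigma$. The function $y\mapsto G(\lambda e^y)$ is harmonic in the upper and lower halves of the disk $|y|<\xi$. It vanishes on the real diameter and is at most $e^\xi F(\lambda)$. Seen from $\ii\phi$, the semicircle has harmonic measure $(4/\pi)\arctan(|\phi|/\xi)$. Therefore
\begin{equation}\label{onarcs}
G(\lambda e^{\ii\phi})\le2.1\,\frac\eta\xi\,F(\lambda)\qquad(|\phi|\le\eta).
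\end{equation}

Next, stop a Brownian motion started at $0$ when it first meets $T$ or the circle $|z|=R$. Let $p_-$ and $p_+$ be the probabilities that it stops on the left and the right half of the circle. The bounded harmonic function in the disk with boundary values $1$ on the left half and $-1$ on the right half vanishes at $0$ and is nonpositive on $T$. So optional stopping gives $p_+\le p_-$. Harnack's inequality in the half-plane variable $\sqrt{-z}$ gives $G\ge F(R)/(1+\sqrt2)$ on the left half circle. Optional stopping for $G$ then gives $\gamma(T)\ge p_-F(R)/(1+\sqrt2)$. Since $T\subseteq E$, we obtain
\begin{equation}\label{tail}
F(R)\,\omega_E(\{|z|\ge R\})\le2p_-F(R)\le2(1+\sqrt2)\gamma(T).
\end{equation}

The integrand in \eqref{diff} vanishes on $T$. The set $\Sigma^\eta$ is covered by at most $\ell/\ln2$ annuli $R\le|z|<2R$. By \eqref{onarcs}, \eqref{tail} and $F(2R)\le2F(R)$, each contributes at most $2.1\cdot4(1+\sqrt2)(\eta/\xi)\gamma(T)$. As $8.4(1+\sqrt2)/\ln2<30$, this proves (ii).
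\end{proof}

\section{New methods}\label{secmethods}

\subsection{Quadratic case}

Let $\delta$ and $M$ be as in Lemma~\ref{lemladder}. The ladder gradient method (LGM) takes
\begin{equation}\label{lgm}
\alpha_k=\alpha^L(g_k).
\end{equation}
The stepsizes $a_0(g_k)$ and $a_1(g_k)$ minimize $f$ and $\|g\|$, respectively, along $-g_k$. Since $\alpha_k\le a_1(g_k)\le a_0(g_k)$, LGM decreases both quantities at every step. Its retarded variant, the \emph{ladder BB method} (LBB), starts with any $\alpha_0,\ldots,\alpha_{r-1}\in\cI$ and takes
\begin{equation}\label{lbb}
\alpha_k=\alpha^L(g_{k-r})\quad(k\ge r),\qquad r=\lceil M/2\rceil+1.
\end{equation}
By Lemma~\ref{lemladder}, runs of LGM are $(\delta,M,0)$-certified and runs of LBB are $(\delta,M,r)$-certified. If a gradient vanishes, we stop and regard all later gradients as zero. \emph{Reaching accuracy} $\varepsilon\in(0,1)$ means $\|g_k\|\le\varepsilon\|g_0\|$.

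\begin{remark}\label{remcost}
In exact arithmetic, both methods can be run with one matrix-vector product per iteration. For LGM, store $v^i=A^ig_k$ for $0\le i\le r$, with $r$ as in \eqref{lbb}, at an initial cost of $r$ products. Their inner products give $m_0,\ldots,m_{2r}$. After the step, replace $v^i$ by $v^i-\alpha_kv^{i+1}$ for $i=0,\ldots,r-1$ in this order, and set $v^r=Av^{r-1}$. The list can be lengthened on demand, so $\kappa$ need not be known.

LBB recovers spectral information from past steps, in the spirit of \cite{fletcher12}. It needs only two inner products per iteration and $O(r)$ stored scalars, because $m_1(g_j)=g_j^T(g_j-g_{j+1})/\alpha_j$ and
\[
m_{t+2}(g_j)=\alpha_j^{-2}\big(m_t(g_{j+1})-m_t(g_j)+2\alpha_jm_{t+1}(g_j)\big).
\]
If only an upper bound on $\kappa$ is known, it can be used in the definitions of $M$, $r$ and $\ell$.
\end{remark}

We first show that any threshold improves on the worst-case order of the SD and BB methods.

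\begin{theorem}[Arbitrary threshold]\label{thany}
For every $\tau\in(0,1)$, LGM and LBB reach accuracy $\varepsilon$ on \eqref{quad} in
\[
O\big(\kappa^{1-\tau/24}(\ln(1/\varepsilon)+\ell^3)\big)
\]
iterations, where the implied constant depends only on $\tau$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lempower} with $p=\tau/24$. Then $\sigma=1-\tau/4$ and $\delta\le1-\tau/2$, so $h\ge\tau/8$. In \eqref{constants} we have $B,M,r=O(\ell)$, and hence $D=O(\ell^2)$ and $\ln C=O(\ell^3)$. Apply Lemma~\ref{lembasic} with $Q\equiv1$.
\end{proof}

For thresholds near one, the methods can be compared with any choice of stepsizes on the same problem.

\begin{theorem}[Near-optimality on each problem]\label{thmain}
Let $\delta=\sqrt{1-\tau}\le1/20$ and $\eta=20\delta$. For LGM and LBB there are $C$ and $D$, depending only on $\kappa$ and $\tau$, with
\[
\ln C=O(\ell^3/\delta^3),\qquad D=O(\ell/\delta)\ \text{ for LGM},\qquad D=O(\ell^2/\delta^3)\ \text{ for LBB},
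\]
such that \eqref{poly} and \eqref{rate} hold for every quadratic \eqref{quad}, every $x_0$ and every $N\ge D$. Moreover,
\begin{equation}\label{hindsight}
\|g_N\|^2\le C^2\ \mathbb{E}\,\Big\|\prod_{j=1}^m(I-\beta_jA)g_0\Big\|^2
\end{equation}
whenever $m\le N-D$ and $\beta_1,\ldots,\beta_m$ are independent real random variables with finite second moments and $\mathrm{Var}\,\beta_j\ge\tan^2\eta\,(\mathbb{E}\beta_j)^2$. Their distributions may depend on $A$ and $g_0$.
\end{theorem}
\begin{proof}
Theorem~\ref{thcomp} applies with $h=3\delta/34$, $B=O(\ell/\delta)$ and $M\le\ell/\delta^2$. This gives \eqref{poly}, \eqref{rate} and the stated orders.

Let $b_j=(\mathbb{E}\beta_j^2)^{1/2}$. The variance condition gives $\mathbb{E}\beta_j\le b_j\cos\eta$. So for $\lambda>0$ and $|\phi|\le\eta$,
\[
|1-b_j\lambda e^{\ii\phi}|^2\le1-2b_j\lambda\cos\eta+b_j^2\lambda^2\le\mathbb{E}(1-\beta_j\lambda)^2.
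\]
By independence, \eqref{poly} with $q(z)=\prod_{j=1}^m(1-b_jz)$ implies \eqref{hindsight}.
\end{proof}

\begin{remark}
The perturbation cannot be dropped from \eqref{hindsight}. If $n=2$ and $g_0$ is not an eigenvector, then all stepsizes of LGM lie strictly between $1/\lambda_2$ and $1/\lambda_1$. So LGM never terminates, whereas two exact stepsizes do.
\end{remark}

To judge the resulting iteration counts, recall the classical lower bound for Krylov subspace methods \cite{greenbaum}. For every compact $S\subset(0,\infty)$ and $k\ge1$, there are a diagonal $A$ with spectrum in $S$ and a vector $g_0\ne0$ such that
\begin{equation}\label{lower}
\|q(A)g_0\|\ge e^{-k\gamma(S)}\|g_0\|\qquad\text{for all }q\in\cP_k.
\end{equation}
Indeed, the minimax theorem gives a probability measure $\nu$ on $S$ with $\int|q|^2d\nu\ge e^{-2k\gamma(S)}$ for all $q\in\cP_k$. Only finitely many moments of $\nu$ are involved, so by Carath\'eodory's theorem $\nu$ can be taken with finite support.

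\begin{corollary}\label{corcount}
The following statements hold for LGM and LBB on \eqref{quad}.
\begin{itemize}
\item[\rm(i)] If $\delta\le1/20$, accuracy $\varepsilon$ is reached in $O\big(\kappa^{1/2+5\delta}(\ln(1/\varepsilon)+\ell^3/\delta^3)\big)$ iterations.
\item[\rm(ii)] Let $0<\xi,\vartheta\le1/2$ and $\delta=\vartheta\xi/(600\ell)$. Then accuracy $\varepsilon$ is reached in at most
\[
\frac{\ln(1/\varepsilon)+H}{(1-\vartheta)\,\gamma(T_\xi)}+H\quad\text{iterations},\qquad\text{where }H=O\big(\ell^6/(\vartheta\xi)^3\big).
\]
\end{itemize}
\end{corollary}
\begin{proof}
Insert the two bounds of Lemma~\ref{lemsize}, with $\eta=20\delta$, into \eqref{rate}.
\end{proof}

By \eqref{lower}, no Krylov subspace method can guarantee accuracy $\varepsilon$ for all spectra in the neighborhood $T_\xi$ of $\Sigma$ with fewer than $\ln(1/\varepsilon)/\gamma(T_\xi)$ iterations. So for fixed $\xi$, the leading term in (ii) is optimal up to the factor $1/(1-\vartheta)$, whatever the gaps and clusters of $\Sigma$ may be.

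Letting the threshold tend to one removes both the parameter and the neighborhood.

\begin{theorem}[The CG convergence factor]\label{thfree}
Apply LGM to \eqref{quad}, using at iteration $k$ the threshold $\tau_k=1-\delta_k^2$, where $\delta_k=1/(20\ln(k+3))$.
\begin{itemize}
\item[\rm(i)] For every nonempty compact set $S\subset(0,\infty)$,
\[
\lim_{k\to\infty}\ \sup\Big(\frac{\|g_k\|}{\|g_0\|}\Big)^{1/k}=e^{-\gamma(S)},
\]
where the supremum is over all dimensions, all $A$ with spectrum in $S$ and all $g_0\ne0$.
\item[\rm(ii)] Accuracy $\varepsilon$ is reached in $O\big(\sqrt\kappa\,(\ln(1/\varepsilon)+\ell^6)\big)$ iterations.
\end{itemize}
\end{theorem}
\begin{proof}
Let $k\ge3$, $k_0=\lceil\sqrt k\rceil$ and $\eta_k=20\delta_{k_0}$. Then $\delta_{k_0}\le2\delta_k$ and $\eta_k\le\min\{1,2/\ln k\}$. The run from $x_{k_0}$ to $x_k$ is $(\delta_{k_0},\lfloor\delta_k^{-2}\ln\kappa\rfloor,0)$-certified, and $\|g_{k_0}\|\le\|g_0\|$ by monotonicity. Hence \eqref{rate} gives, with an absolute constant $c$,
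\begin{equation}\label{free}
\frac{\|g_k\|}{\|g_0\|}\le\exp\big(c\,\ell^3\ln^3k-k'\gamma(\Sigma^{\eta_k})\big)
\qquad\text{if }\ k':=k-\sqrt k-c\,\ell\ln k>0.
\end{equation}

(i) For $\Sigma\subseteq S$, the number $\ell$ is bounded and $\gamma(\Sigma^{\eta_k})\ge\gamma(S^{\eta_k})$. For each fixed polynomial, the maximum of $|q|$ on $S^\eta$ tends to its maximum on $S$ as $\eta\to0$. So $\gamma(S^{\eta_k})\to\gamma(S)$ by \eqref{gamma}, and \eqref{free} bounds the upper limit. Since $g_k=q(A)g_0$ for some $q\in\cP_k$, the matching lower bound follows from \eqref{lower}.

(ii) Put $u=\ln(1/\varepsilon)+\ell^6$ and $k=\lceil c_1\sqrt\kappa\,u\rceil$, where $c_1\ge100$. Then $k\ge\sqrt\kappa$, so $\kappa^{-\eta_k/4}\ge1/e$, and Lemma~\ref{lemsize}(i) gives $\gamma(\Sigma^{\eta_k})\ge1/(11e\sqrt\kappa)$. Also $\ell\le u^{1/6}$ and $\ln k=O(u^{1/6}\ln c_1)$. For a large absolute constant $c_1$ we therefore have $k'\ge k/2$, and the exponent in \eqref{free} is at most $O(u\ln^3c_1)-c_1u/(22e)\le-u$.
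\end{proof}

\subsection{General case}\label{secgeneral}

LBB extends to a general smooth $f$ without using its Hessian. Define divided differences of the gradients by
\[
v_j^0=g_j,\qquad v_j^{i+1}=(v_j^i-v_{j+1}^i)/\alpha_j.
\]
The vectors $v_{k-r}^0,\ldots,v_{k-r}^r$ are available at iteration $k$. In \eqref{ladder} and \eqref{lbb}, we replace $m_{2i}(g_j)$ by $(v_j^i)^Tv_j^i$ and $m_{2i+1}(g_j)$ by $(v_j^i)^Tv_j^{i+1}$. For a quadratic, $v_j^i=A^ig_j$ and the method is unchanged. Since our bounds are uniform in $g_0$, they pass to this setting by the usual comparison with the local quadratic model, as for the cyclic BB method in \cite{dhsz}.

\begin{theorem}[Local convergence]\label{thlocal}
Let $f$ be $C^2$ near a stationary point $x^*$ at which $A=\nabla^2f(x^*)$ is positive definite, and let $\Sigma$, $\cI$, $M$ and $r$ refer to this matrix. Let $\delta\le1/20$, $\eta=20\delta$ and $\alpha_0,\ldots,\alpha_{r-1}\in\cI$. If $x_0$ is sufficiently close to $x^*$, then LBB is well defined, $x_k\to x^*$, and
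\[
\limsup_{k\to\infty}\|g_k\|^{1/k}\le e^{-\gamma(\Sigma^\eta)}\le\exp\big(-\kappa^{-1/2-5\delta}/11\big).
\]
\end{theorem}
\begin{proof}
Fix $\rho\in(e^{-\gamma(\Sigma^\eta)},1)$. Since $17\cdot1.1\delta<\eta$, Theorem~\ref{thcomp} provides $N$ such that every $(1.1\delta,M,r)$-certified run of length $N$ for $A$ reduces the gradient norm by the factor $\rho^N/2$.

Suppose that $x_j$ is near $x^*$ and $\alpha_j,\ldots,\alpha_{j+r-1}\in\cI$. Below, $o(\cdot)$ refers to $x_j\to x^*$ and is uniform in these stepsizes. Near $x^*$, the norms $\|\nabla f(x)\|$ and $\|x-x^*\|$ are comparable. A stepsize in $\cI$ therefore gives $g_{i+1}=(I-\alpha_iA)g_i+o(\|g_i\|)$. Hence $v_j^i=A^ig_j+o(\|g_j\|)$ for $i\le r$, and the computed moments equal $(1+o(1))m_t(g_j)$.

By the proof of Lemma~\ref{lemladder}, some exact ratio with $t\le M$ is at least $\kappa^{-1/(M+1)}>\tau$. So the computed test also succeeds at some $t\le M$. Thus $\alpha_{j+r}$ is defined and lies in $\cI$, and it satisfies \eqref{cert} with $\delta+o(1)$ in place of $\delta$. By induction, the same holds at the next $N$ indices.

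Let $\hat g_0=g_j$ and $\hat g_{i+1}=(I-\alpha_{j+i}A)\hat g_i$. Then $g_{j+i}=\hat g_i+o(\|g_j\|)$ for $i\le N$. Suppose that $\|g_{j+i}\|>\rho^i\|g_j\|$ for all $1\le i\le N$. Then these errors are $o(\|\hat g_i\|)$, so the quadratic run $\hat g_0,\ldots,\hat g_N$ is $(1.1\delta,M,r)$-certified. It follows that $\|g_{j+N}\|\le(\rho^N/2+o(1))\|g_j\|$, a contradiction.

Hence $\|g_{j+i}\|\le\rho^i\|g_j\|$ for some $1\le i\le N$, and the intermediate gradients are bounded by a fixed multiple of $\|g_j\|$. Repeating the argument from $j+i$ shows that the iterates stay near $x^*$ and that $\|g_k\|\rho^{-k}$ is bounded. Once $x_k\to x^*$ is known, the argument applies from some index on for every $\rho>e^{-\gamma(\Sigma^\eta)}$. The last inequality of the theorem is Lemma~\ref{lemsize}(i).
\end{proof}

\section{Conclusions}\label{secconc}

We have shown that the ratio test of adaptive BB methods, when every stepsize is required to pass it, accelerates the gradient method on strongly convex quadratics. Any threshold improves the exponent of the condition number. A threshold near one makes a monotone method comparable, on each problem, with the best slightly perturbed stepsizes in hindsight. A threshold tending slowly to one gives the worst-case asymptotic factor of the CG method for every compact spectral set. Lemma~\ref{lembasic} and Theorem~\ref{thcomp} use nothing about the stepsizes except Definition~\ref{defcert}. They therefore also cover any other stepsize in $\cI$, such as that of \cite{hdlz}, if it is accepted only when \eqref{cert} holds and is replaced by the ladder stepsize otherwise.

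Three questions remain open. The first is whether a bounded number of moments suffices in place of $O(\ln\kappa)$. The second is the true size of $C$, which we have not tried to optimize. The third is the effect of rounding errors, to which the recurrences of Remark~\ref{remcost} and the divided differences of LBB are likely to be sensitive.

\end{document}
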